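# Optimality Conditions for Convex Control Problems with Viable State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex control problems with mixed constraints for a linear parabolic equation in a Hilbert triple $V\subset H\subset V'$. Bergounioux and Tiba derived a multiplier in $L^2(0,T;V)$ from an interiority condition on the whole constraint set. We obtain the same optimality system when only a part of the constraints is qualified, provided that the other part is a viable state constraint, compatible with the first part and with the cost. Their theorem is the case where the viable part is absent. The result applies to invariant convex sets and to two-sided state bounds with distributed or boundary control. It covers constraints for which no qualification condition independent of the cost can hold. For the heat equation with nontrivial distributed control, smooth data and separated state bounds, we prove that viability is also necessary if such multipliers are to exist for all time intervals, initial values and targets.

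**Keywords:** Mixed Constraints, Viability, Qualification Condition, Regularity of Multipliers

**AMS subject classification.** 49K20, 49K27, 49N60

## 1 Statement of the Problem

Let $V\subset H\subset V'$ be separable Hilbert spaces with continuous, dense injections, and let $U$ be a separable Hilbert space. We are given $x^0\in H$, $f\in L^2(0,T;V')$, $B\in\mathcal L(U,V')$ and a bounded measurable family $A(t)\in\mathcal L(V,V')$ such that, for some $\alpha\ge0$ and $\beta>0$,
$$\langle A(t)z,z\rangle+\alpha\|z\|_H^2\ge\beta\|z\|_V^2\qquad\forall z\in V.\tag{1.1}$$
We write $L^p(X)$ for $L^p(0,T;X)$ and use the notation

- $\mathcal X=L^2(V)\cap W^{1,2}(0,T;V')\subset C([0,T];H)$,
- $E=L^2(V)\cap L^\infty(H)$, normed by the sum of the two norms,
- $\Lambda x=x'+Ax$ and $\mathcal T(x,u)=\Lambda x-Bu-f$.

For convex continuous functions $L:L^2(H)\times L^2(U)\to\mathbb R$ and $l:H\to\mathbb R$, the problem is
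$$(P)\qquad \text{Min }\{\,J(x,u)=L(x,u)+l(x(T))\,\}$$
subject to
$$\mathcal T(x,u)=0,\qquad [x,u]\in D.\tag{1.2}$$
The set $D\subset\mathcal X\times L^2(U)$ is closed and convex, and $x(0)=x^0$ on $D$. We always assume that a feasible pair exists.

Bergounioux and Tiba [3, Theorem 2.1] proved that the state equation has a multiplier $r^*\in L^2(V)$ under the condition

$(\mathcal H)$ *There is $\mathcal M\subset D$, bounded in $C([0,T];H)\times L^2(U)$, with $0\in\operatorname{int}\mathcal T(\mathcal M)$ in $L^2(V')$.*

This condition fails for a constraint as simple as $x\ge0$ in the heat equation, even when the control is unrestricted (Remark 3.2). We shall exempt constraints of this kind from qualification. Write
$$D=\{[x,u]\in D_0\mid x\in\mathcal K\},\tag{1.3}$$
where $D_0\subset\mathcal X\times L^2(U)$ and $\mathcal K\subset\mathcal X$ are closed and convex, and both include the condition $x(0)=x^0$. We attach two objects to $\mathcal K$:

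- closed convex sets $Z(t)\subset U$ such that $B^*x(t)\in Z(t)$ a.e. for every $x\in\mathcal K$;
- a feedback $F:\mathcal X\to L^2(U)$ with bounded range, which maps weakly convergent sequences to strongly convergent ones. It may be constant.

We suppose that the projection of any fixed vector on $Z(t)$ is measurable in $t$. Projection at each time then defines a map $\Pi:L^2(U)\to L^2(U)$.

The first hypothesis is a *viability* condition. It says that the state stays in $\mathcal K$ when we add to the feedback a term pointing towards $Z(t)$.

$(\mathcal V)$ *Let $\lambda\in\,]0,1]$ and $k\in L^2(U)$, with $k(t)\in Z(t)$ a.e. If $y\in\mathcal X$, $y(0)=x^0$ and $\mathcal T\big(y,F(y)+\lambda^{-1}(k-B^*y)\big)=0$, then $y\in\mathcal K$.*

Given $y$, $\lambda$ and a control $u$, the control $v$ of this form which is nearest to $u$ is defined by
$$k=\Pi\big(B^*y+\lambda(u-F(y))\big),\qquad v=F(y)+\frac{k-B^*y}{\lambda},\qquad \eta=u-v.\tag{1.4}$$
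The second hypothesis is the *compatibility* of the correction $u\mapsto v$ with $D_0$ and with the cost.

$(\mathcal C)$ *There are $c\ge0$ and $h\in\mathcal X$ such that, for all $[x,u]\in D$, $y\in\mathcal K$ and $\lambda\in\,]0,1]$,*
$$[x,v]\in D_0,\qquad L(x,v)\le L(x,u)+(\eta,\,ck-B^*h)_{L^2(U)}.$$

The third hypothesis qualifies $D_0$ *relatively* to $\mathcal K$. Let $\mathcal N$ be the linear span of $\{w-\Pi w\mid w\in L^2(U)\}$, and put
$$[z]=\|z\|_E+\inf_{\eta\in\mathcal N}\|\Lambda z+B\eta\|_{L^2(V')}\qquad\text{on }\ \mathcal X_0=\{z\in\mathcal X\mid z(0)=0\}.\tag{1.5}$$

$(\mathcal R)$ *There are $\rho>0$ and $\mathcal M\subset D_0$, bounded in $C([0,T];H)\times L^2(U)$, such that for every $z\in\mathcal X_0$ with $[z]\le\rho$ some $[x,u]\in\mathcal M$ satisfies $x+z\in\mathcal K$ and $\mathcal T(x+z,u)=0$.*

We call $(\mathcal R^+)$ the stronger condition obtained by replacing $[z]$ with $\|z\|_E$. In both conditions, $\mathcal K$ is imposed only on the exact solution $x+z$ of the state equation. Thus $\mathcal K$ does not have to absorb any perturbation.

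**Proposition 1.1** *(i) If $(\mathcal H)$ holds, then $(\mathcal V)$, $(\mathcal C)$, $(\mathcal R)$ hold with $D_0=D$, $\mathcal K=\{x\in\mathcal X\mid x(0)=x^0\}$, $Z(t)=U$ and $F=0$.*

*(ii) Suppose that some feasible pair satisfies $[\bar x-z,\bar u]\in D_0$ for all $z\in\mathcal X_0$ with $\|z\|_E\le\rho$. Then $(\mathcal R^+)$ holds. In particular, it holds whenever $D_0$ restricts only the control and the initial value.*

*Proof.-* (i) Condition $(\mathcal V)$ is trivial. Since $v=u$, so is $(\mathcal C)$. Moreover $\mathcal N=\{0\}$, so that $\|\Lambda z\|_{L^2(V')}\le[z]$. For small $[z]$, condition $(\mathcal H)$ gives $[x,u]\in\mathcal M$ with $\mathcal T(x,u)=-\Lambda z$, that is, $\mathcal T(x+z,u)=0$.

(ii) Take $\mathcal M=\{[\bar x-z,\bar u]\mid z\in\mathcal X_0,\ \|z\|_E\le\rho\}$. $\square$

Theorem 2.1 below gives the optimality system of [3] under $(\mathcal V)$, $(\mathcal C)$, $(\mathcal R)$. Under $(\mathcal R^+)$ it also gives $r^*\in L^\infty(H)$. In general these hypotheses are only sufficient. For the model problem of [3], with smooth data and separated state bounds, Theorem 3.1 gives a converse.

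Condition $(\mathcal H)$ is of the Zowe–Kurcyusz type [15]. Weaker conditions use relative interiority (Attouch and Brezis [1]), error bounds (see Jourani and Silva [12]) or finite codimensionality (Liu, Lü, Zhang and Zhang [13]). They concern the constraints alone, and Remark 3.2 shows that no such condition can yield our result. Calmness of the value function characterizes the existence of a multiplier (see Burke [6]), and the work of Section 2 consists in proving it. For pointwise state constraints, a Slater point in the uniform topology gives measures and adjoint states of low regularity (Casas [7]). Particular nonqualified mixed constraints are treated by Bonnans and Tiba [4].

The closest earlier work is that of Christof and Vexler [9], which follows the elliptic results of Casas, Mateos and Vexler [8]. For distributed control and a scalar pointwise bound on the state, they replace the Slater condition by a compatibility assumption and obtain regular adjoint states. The idea that the control can take over the reaction of the obstacle comes from [9]. That paper also treats local minimizers and finer regularity questions, which we do not address. What is added here is a theorem for general convex sets, general $B$ and mixed constraints, which contains the case $(\mathcal H)$, together with the converse mentioned above.

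The use of invariance to prove regularity goes back to Brezis and Stampacchia [5], and we refer to Aubin [2] for viability. Formula (1.4) is a Hilbert space version of the safety filters which approximate projected dynamical systems, as in Delimpaltadakis, Cortés and Heemels [10].

## 2 The Optimality System

We assume $(\mathcal V)$ and $(\mathcal C)$ in this section. Residuals in the state equation are measured by
$$\|\xi\|_*=\sup\Big\{\int_0^T\langle\xi,z\rangle\,dt\ \Big|\ \|z\|_E\le1\Big\}\le\|\xi\|_{L^2(V')}.$$
This is a norm on $L^2(V')$, because $E$ is dense in $L^2(V)$. The letter $C$ denotes constants independent of $x$, $u$ and $\lambda$.

We first replace a pair of $D$ which violates the state equation by an exact trajectory lying in $\mathcal K$.

**Proposition 2.1** *Let $[x,u]\in D$ and $\xi=\mathcal T(x,u)\ne0$. There are $\lambda\in\,]0,1]$ and $y\in\mathcal K$ such that, with the notation (1.4) and $z=y-x$,*
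$$\mathcal T(y,v)=0,\qquad \Lambda z+B\eta=-\xi,\qquad\eta\in\mathcal N,\tag{2.1}$$
$$\|z\|_E\le C\|\xi\|_*,\qquad 0\le(\eta,k-B^*x)_{L^2(U)}\le C\|\xi\|_*^2.\tag{2.2}$$

*Proof.-* Let $\mathcal B$ be a closed ball of $L^2(U)$ containing the range of $F$. Choose $\lambda\in\,]0,1]$ so that
$$\lambda\|u-\bar u\|_{L^2(U)}^2\le\|\xi\|_*^2\qquad\forall\bar u\in\mathcal B.\tag{2.3}$$
For fixed $\bar u\in\mathcal B$, consider the equation
$$\Lambda y+B\eta=Bu+f,\quad y(0)=x^0,\qquad \eta=\lambda^{-1}(I-\Pi)\big(B^*y+\lambda(u-\bar u)\big).\tag{2.4}$$
At each time, $y\mapsto B\eta$ is monotone and Lipschitz from $V$ to $V'$, uniformly in $t$. It is measurable in $t$, and its value at $y=0$ belongs to $L^2(V')$. After the change of unknown $y\mapsto e^{-\alpha t}y$, the full operator is Lipschitz and strongly monotone. Such an equation has a unique solution $y_{\bar u}\in\mathcal X$ [14, Chapter 30].

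Put $y=y_{\bar u}$, $z=y-x$ and $k=\Pi(B^*y+\lambda(u-\bar u))$. Then $z(0)=0$ and $\Lambda z+B\eta=-\xi$. The vector $\eta(t)$ is normal to $Z(t)$ at $k(t)$, and $B^*x(t)\in Z(t)$. Hence
$$m(t):=(\eta,k-B^*x)_U\ge0 .$$
Since $k-B^*y=\lambda(u-\bar u-\eta)$, we have
$$(\eta,B^*z)_U=m-\lambda(\eta,u-\bar u-\eta)_U\ge m-\frac\lambda4\|u-\bar u\|_U^2 .$$
We multiply the equation of $z$ by $e^{-2\alpha s}z(s)$, integrate over $]0,t[$ and use (1.1) and (2.3):
$$\frac{e^{-2\alpha t}}2\|z(t)\|_H^2+\int_0^te^{-2\alpha s}\big(\beta\|z\|_V^2+m\big)\,ds\le\|\xi\|_*\|z\|_E+\frac14\|\xi\|_*^2 .$$
Taking the supremum in $t$ and using Young's inequality, we get (2.2) for every $\bar u\in\mathcal B$, with $C$ depending only on $\alpha,\beta,T$.

It remains to arrange that $\bar u=F(y_{\bar u})$. As $B^*x(t)\in Z(t)$, we have $\lambda\|\eta\|_U\le\|B^*z+\lambda(u-\bar u)\|_U$. Since $\lambda$ is fixed, (2.2) and (2.4) show that $\{y_{\bar u}\mid\bar u\in\mathcal B\}$ is bounded in $\mathcal X$.

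Let $\delta$ denote differences corresponding to two elements of $\mathcal B$. The map $I-\Pi$ is firmly nonexpansive at each time, so
$$(\delta\eta,B^*\delta y)_U\ge\lambda\|\delta\eta\|_U^2+\lambda(\delta\eta,\delta\bar u)_U\ge-\frac\lambda4\|\delta\bar u\|_U^2 .$$
The same energy estimate gives $\|\delta y\|_E\le C\|\delta\bar u\|_{L^2(U)}$. Thus $\bar u\mapsto y_{\bar u}$ sends convergent sequences of $\mathcal B$ to weakly convergent sequences of $\mathcal X$. It follows that $\bar u\mapsto F(y_{\bar u})$ is a continuous map of $\mathcal B$ into itself with relatively compact range.

Schauder's theorem gives a fixed point. For this point, $k$ and $\eta$ are those of (1.4), and (2.4) reads $\mathcal T(y,v)=0$. Finally, $y\in\mathcal K$ by $(\mathcal V)$. $\square$

No estimate of $\|u-v\|_{L^2(U)}$ by the residual is claimed. We bound only the increase of the cost.

**Proposition 2.2** *In Proposition 2.1 we have $[x,v]\in D_0$ and*
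$$J(x,v)\le J(x,u)+C\big(1+\|x\|_{\mathcal X}+\|\xi\|_*\big)\|\xi\|_* .\tag{2.5}$$

*Proof.-* We apply $(\mathcal C)$ and put $\psi=cx-h\in\mathcal X$. Then
$$(\eta,ck-B^*h)_{L^2(U)}=c\,(\eta,k-B^*x)_{L^2(U)}+\int_0^T\langle B\eta,\psi\rangle\,dt .$$
The first term is at most $C\|\xi\|_*^2$. By (2.1) and an integration by parts, the second one equals
$$-\int_0^T\langle\xi,\psi\rangle\,dt-(z(T),\psi(T))_H+\int_0^T\langle\psi'-A^*\psi,z\rangle\,dt .$$
By (2.2), this is at most $C\|\psi\|_{\mathcal X}\|\xi\|_*$. $\square$

Now let $[x^*,u^*]$ be optimal for $(P)$, with value $J^*$.

**Proposition 2.3** *Under $(\mathcal R)$ there is $\kappa>0$ such that*
$$J(x,v)\ge J^*-\kappa[z]\tag{2.6}$$
*whenever $[x,v]\in D_0$, $z\in\mathcal X_0$, $x+z\in\mathcal K$ and $\mathcal T(x+z,v)=0$. Under $(\mathcal R^+)$, the same holds with $\|z\|_E$ in place of $[z]$.*

*Proof.-* By convexity, $(\mathcal R)$ remains true if we replace $\mathcal M$ by $(1-s)[x^*,u^*]+s\mathcal M$ and $\rho$ by $s\rho$, where $0<s\le1$. Since $J$ is continuous on $C([0,T];H)\times L^2(U)$, we may therefore assume that $J\le J^*+1$ on $\mathcal M$.

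If $z=0$, the pair $[x,v]$ is feasible and (2.6) is clear. Otherwise, let $[\tilde x,\tilde u]\in\mathcal M$ correspond to $\tilde z=-\rho z/[z]$, and put $\theta=[z]/(\rho+[z])$. Then $(1-\theta)z+\theta\tilde z=0$, so that
$$(1-\theta)[x,v]+\theta[\tilde x,\tilde u]=(1-\theta)[x+z,v]+\theta[\tilde x+\tilde z,\tilde u].$$
The left side belongs to $D_0$. The right side solves the state equation and has its state in $\mathcal K$. This pair is thus feasible, and
$$J^*\le(1-\theta)J(x,v)+\theta(J^*+1).$$
This is (2.6) with $\kappa=1/\rho$. The proof under $(\mathcal R^+)$ is identical. $\square$

**Proposition 2.4** *Let $\nu$ be the norm of $L^2(V')$ if $(\mathcal R)$ is assumed, and $\nu=\|\cdot\|_*$ if $(\mathcal R^+)$ is assumed. For some $M>0$, the pair $[x^*,u^*]$ minimizes $J+M\,\nu\circ\mathcal T$ over $D$.*

*Proof.-* Let $[x,u]\in D$ lie at distance at most $1$ from $[x^*,u^*]$ in $\mathcal X\times L^2(U)$, and let $\xi=\mathcal T(x,u)$. If $\xi=0$, then $J(x,u)\ge J^*$. Otherwise we take $v$ and $z$ from Proposition 2.1. By (2.1) and (2.2),
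$$\|z\|_E\le C\|\xi\|_*,\qquad [z]\le C\|\xi\|_{L^2(V')} .$$
The factor in parentheses in (2.5) is bounded for the pairs considered. So (2.5) and Proposition 2.3 give $J(x,u)\ge J^*-M\nu(\xi)$, with $M$ independent of $[x,u]$. The minimum is therefore local, and by convexity it is global. $\square$

We can now state the main result.

**Theorem 2.1** *Assume $(\mathcal V)$, $(\mathcal C)$ and $(\mathcal R)$. A feasible pair $[x^*,u^*]$ is optimal for $(P)$ if and only if there are $(w_1,w_2)\in\partial L(x^*,u^*)$, $w\in\partial l(x^*(T))$ and $r^*\in L^2(V)$ such that, with $p^*\in\mathcal X$ defined by*
$$-p^{*\prime}+A^*p^*=w_1,\qquad p^*(T)=w,\tag{2.7}$$
*we have, for every $[x,u]\in D$,*
$$\int_0^T\langle\Lambda(x^*-x),p^*+r^*\rangle\,dt+(w_2-B^*r^*,u^*-u)_{L^2(U)}\le0 .\tag{2.8}$$
*If $(\mathcal R^+)$ holds, the multiplier $r^*$ may be chosen in $L^2(V)\cap L^\infty(H)$.*

*Proof.-* Let $[x^*,u^*]$ be optimal. The functions $L$, $l$ and $\nu$ are convex and everywhere continuous. The sum and chain rules for subdifferentials [11, Chapter I, §5] therefore apply to the minimum in Proposition 2.4. They give $w_1,w_2,w$ as in the statement and $r^*\in M\partial\nu(0)\subset L^2(V)$ such that, on $D$,
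$$(w_1,x-x^*)_{L^2(H)}+(w,x(T)-x^*(T))_H+(w_2,u-u^*)_{L^2(U)}+\int_0^T\langle\mathcal T(x,u),r^*\rangle\,dt\ge0.\tag{2.9}$$
Since $x(0)=x^*(0)$, the first two terms add up to $\int_0^T\langle\Lambda(x-x^*),p^*\rangle\,dt$. Also $\mathcal T(x,u)=\Lambda(x-x^*)-B(u-u^*)$. Hence (2.9) is equivalent to (2.8).

Under $(\mathcal R^+)$, $\nu$ is the support function of the unit ball of $E$. This ball is closed and convex in $L^2(V)$, so it coincides with $\partial\nu(0)$. Thus $r^*\in E$.

Conversely, the last term of (2.9) vanishes for a feasible pair. The subgradient inequalities then give $J(x,u)\ge J(x^*,u^*)$. $\square$

**Remark 2.1** Taking $u=u^*$ or $x=x^*$ in (2.8) gives the decoupled conditions (2.19) and (2.20) of [3]. By Proposition 1.1 (i), Theorem 2.1 of [3] is a special case of the above theorem. We have used neither the compactness of $V\subset H$ nor the coercivity of $L$.

## 3 Applications

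### 3.1 A First Example: Invariant Convex Sets.

Let $U=H$ and let $B$ be the injection. Let $K(t)\subset H$, $0\le t\le T$, be closed convex sets with measurable projections, and let $x^0\in K(0)$. We assume that they are *invariant*: if $\Lambda y=f$ on $]s,T[$ and $y(s)\in K(s)$, then $y(t)\in K(t)$ for all $t\ge s$. The constraints are
$$x(t)\in K(t)\ \text{ on }[0,T],\qquad\|u(t)\|_H\le b(t)\ \text{ a.e.},\tag{3.1}$$
where $b$ is measurable with values in $[0,+\infty]$. The function $l$ is as in Section 1, and
$$L(x,u)=L_0(x)+\frac N2\|u-u_d\|_{L^2(H)}^2,$$
with $N\ge0$ and $L_0$ convex and continuous on $L^2(H)$.

**Corollary 3.1** *If $u_d\in\mathcal X$, every optimal pair has a multiplier in $L^2(V)\cap L^\infty(H)$.*

*Proof.-* We put the state constraint in $\mathcal K$ and the control constraint in $D_0$, and take $Z(t)=K(t)$, $F=0$. Proposition 1.1 (ii) gives $(\mathcal R^+)$.

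To check $(\mathcal V)$, let $\Lambda y=f+(k-y)/\lambda$ and $y(0)=x^0$, with $k(s)\in K(s)$ a.e. Fix $t$ and a half-space $\{(w,\cdot)_H\le\sigma\}$ containing $K(t)$. Let $\bar y$ and $q$ solve
$$\Lambda\bar y=f,\quad\bar y(0)=x^0,\qquad -q'+A^*q=0\ \text{ on }]0,t[,\quad q(t)=w.$$
Put $\ell_s(\zeta)=(q(s),\zeta-\bar y(s))_H+(w,\bar y(t))_H$. This is the product of $w$ with the value at time $t$ of the uncontrolled solution starting from $\zeta$ at time $s$. By invariance, $\ell_s\le\sigma$ on $K(s)$. The function $m(s)=\ell_s(y(s))$ thus satisfies $m(0)\le\sigma$ and
$$\lambda m'(s)=(q,k-y)_H=\ell_s(k(s))-m(s)\le\sigma-m(s).$$
Hence $(w,y(t))_H=m(t)\le\sigma$. As the half-space is arbitrary, $y(t)\in K(t)$.

For $y\in\mathcal K$, (1.4) reads $v=\lambda^{-1}(\Pi(y+\lambda u)-\Pi y)$, so $\|v(t)\|_H\le\|u(t)\|_H$. The control bound is preserved, and $L(x,v)-L(x,u)\le N(\eta,u_d)_{L^2(H)}$. This is $(\mathcal C)$ with $c=0$ and $h=-Nu_d$. $\square$

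**Remark 3.1** Take for instance $H=L^2(\Omega;\mathbb R^m)$, the Dirichlet Laplacian, $f=0$ and $K=\{y\mid y(x)\in K_0\text{ a.e.}\}$. Here $K_0\ni0$ is any closed convex set, such as a simplex or the cone of positive semidefinite matrices. Invariance holds because the heat kernel is nonnegative with mass at most $1$. In this case $|v|\le|u|$ pointwise. The proof therefore also allows a bound $|u(x,t)|\le b(x,t)$, where $b$ may vanish on any measurable set.

**Remark 3.2** Condition $(\mathcal C)$ cannot be dropped. Consider the scalar Dirichlet heat equation in a smooth bounded domain $\Omega$, and write $Q=\Omega\times\,]0,T[$, $\Sigma=\partial\Omega\times\,]0,T[$. Take $f=0$, $x^0=0$, $K=\{y\ge0\}$, $b=+\infty$ and $J=\frac12\int_Q(u+1)^2$. Feasible states have a nonpositive outer normal derivative, so
$$\int_Qu=\int_\Omega y(T)-\int_\Sigma\frac{\partial y}{\partial n}\ge0 .$$
Hence $[0,0]$ is optimal. But (2.8) forces $r^*=1$, which is not in $L^2(H_0^1(\Omega))$. There is no abnormal multiplier either, since $\mathcal T(D)$ contains the dense subspace $L^2(Q)$.

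Consequently, these constraints satisfy no condition which guarantees a multiplier in $L^2(V)$ for all continuous convex costs. In particular $(\mathcal H)$ fails. Corollary 3.1 nevertheless applies to them, for all $L_0$, $l$, $N$ and all $u_d\in\mathcal X$.

### 3.2 A Second Example: Two-Sided Bounds.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $H=L^2(\Omega)$, and $V=H_0^1(\Omega)$ or $H^1(\Omega)$. States are now denoted by $y$ and the initial value by $y^0$. Let
$$\langle A(t)y,\varphi\rangle=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_jy\,\partial_i\varphi+\sum_ia_i\partial_iy\,\varphi+a_0y\varphi\Big)dx,$$
with bounded measurable coefficients and $(a_{ij})$ uniformly elliptic.

The control acts on a measurable set $S$, which lies in $\Omega$ or, if $V=H^1(\Omega)$, may lie in $\partial\Omega$. Thus $U=L^2(S)$ and $B^*\varphi=\varphi|_S$. We take $L=L_0(y)+\frac N2\|u\|^2_{L^2(U)}$, with $L_0$, $l$, $N$ as before, and the constraints
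$$e\le y\le g\ \text{ in }Q,\qquad a\le u\le b\ \text{ on }S_T=S\times\,]0,T[.\tag{3.2}$$
The bounds $a,b$ are measurable and may be infinite. We suppose that $e,g\in H^1(Q)$, that $e(0)\le y^0\le g(0)$, and that $e\le0\le g$ on $\Sigma$ if $V=H_0^1(\Omega)$. We define $\Lambda e$ and $\Lambda g$ through the above integral.

**Corollary 3.2** *Suppose that there are $u_g,u_e\in L^2(S_T)$, equal where $e=g$, such that $a\le u_g\le u_e\le b$ and*
$$\langle\Lambda e-f-Bu_e,\varphi\rangle\le0\le\langle\Lambda g-f-Bu_g,\varphi\rangle\tag{3.3}$$
*for a.e. $t$ and all nonnegative $\varphi\in V$. Suppose also that, for some $c\ge0$ and $h\in\mathcal X$,*
$$Nu_e+ce\le h\le Nu_g+cg\quad\text{on }S_T.\tag{3.4}$$
*Then every optimal pair has a multiplier in $L^2(V)\cap L^\infty(H)$.*

*Proof.-* We split the constraints as in Corollary 3.1, so $(\mathcal R^+)$ holds. Let $Z(t)=\{\zeta\in L^2(S)\mid e(t)\le\zeta\le g(t)\}$ and
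$$F(y)=(1-\theta)u_e+\theta u_g .$$
Here $\theta$ is the projection of $(y-e)/(g-e)$ on $[0,1]$ where $e<g$, and $\theta=0$ elsewhere. The restriction $\mathcal X\to L^2(S_T)$ is compact. This follows from the Aubin–Lions lemma and, on the boundary, from $\|y\|^2_{L^2(\partial\Omega)}\le C\|y\|_H\|y\|_V$. By dominated convergence, $F$ has the properties required in Section 1.

Let $y$ be as in $(\mathcal V)$, with control $v=F(y)+(k-y)/\lambda$. At points of $S_T$ where $y>g$, we have $F(y)=u_g$ and so $v\le u_g$. We test the state equation and (3.3) with $\varphi=(y-g)^+\in L^2(V)$:
$$\frac12\frac d{dt}\|\varphi\|_H^2+\langle A\varphi,\varphi\rangle\le\int_S(v-u_g)\varphi\le0 .$$
The chain rule used here follows by approximating $y$ in $\mathcal X$ with functions of $C^1([0,T];V)$. Since $\varphi(0)=0$, Gronwall's lemma gives $y\le g$. In the same way $y\ge e$. This proves $(\mathcal V)$.

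Now let $y\in\mathcal K$. The projection on an interval is nondecreasing and $1$-Lipschitz. So in (1.4), $v$ lies pointwise between $F(y)$ and $u$, and therefore in $[a,b]$. Moreover
$$\tfrac N2(v^2-u^2)\le-Nv\eta .$$
Where $\eta>0$ we have $k=g$, hence $v\ge F(y)\ge u_g$, and (3.4) gives $-Nv\le cg-h$. Where $\eta<0$ we have $k=e$, hence $v\le u_e$ and $-Nv\ge ce-h$. In both cases $-Nv\eta\le(ck-h)\eta$, which proves $(\mathcal C)$. $\square$

**Remark 3.3** Condition (3.4) holds in each of the following cases:

- $N=0$. Take $c=0$ and $h=0$.
- $u_e=u_g=\tilde h|_{S_T}$ with $\tilde h\in\mathcal X$. Take $c=0$ and $h=N\tilde h$.
- $u_e,u_g$ are bounded, and some $\hat y\in\mathcal X$ satisfies $e+\delta\le\hat y\le g-\delta$ on $S_T$ with $\delta>0$. Take $h=c\hat y$ with $c$ large.

In the first two cases $e$ and $g$ may touch. In the third, $\hat y$ need not satisfy the state equation or the initial condition. If one state bound is absent, the proof applies with the constant feedback $u_e$ or $u_g$ of the remaining bound, and the conditions on the missing bound are omitted. With distributed control, this is essentially the situation of [9].

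By Proposition 1.1 (ii), Corollaries 3.1 and 3.2 remain true if we add to $D_0$ a closed convex state constraint with a feasible state in its interior for the norm of $E$. An example is $\|y(T)-y_T\|_H\le R$, when some feasible state satisfies it strictly.

We now prove the converse for the model problem of [3]. Let $\Omega$ be smooth, bounded and connected, let $\Lambda=\partial_t-\Delta$, and fix $N\ge0$ and $f,a,b,e,g\in C^\infty(\bar Q)$. We assume that
$$e<g\ \text{ in }\bar Q,\qquad e<0<g\ \text{ on }\bar\Sigma,\qquad a\le b,\qquad a(\cdot,t)\not\equiv b(\cdot,t)\ \text{ for every }t.\tag{3.5}$$
Let $I=\,]t_0,t_1[\,\subset\,]0,T[$, $Q_I=\Omega\times I$, $z_d\in L^2(Q_I)$, and let $y^0\in L^2(\Omega)$ satisfy $e(t_0)\le y^0\le g(t_0)$. Consider
$$(PP)\qquad\text{Min }\Big\{\frac12\int_{Q_I}(y-z_d)^2+\frac N2\int_{Q_I}u^2\Big\}$$
subject to $\Lambda y=f+u$, $y=0$ on $\partial\Omega\times I$, $y(t_0)=y^0$, and to $e\le y\le g$, $a\le u\le b$ in $Q_I$. When this problem is feasible, it has a unique optimal pair.

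**Theorem 3.1** *Under these assumptions, the following statements are equivalent.*

*(i) $\Lambda e-f\le b$ and $\Lambda g-f\ge a$ in $Q$.*

*(ii) For all $I,y^0,z_d$ for which $(PP)$ is feasible, there is a multiplier in $L^2(I;H_0^1(\Omega))\cap L^\infty(I;L^2(\Omega))$.*

*(iii) There is a multiplier in $L^2(I;H_0^1(\Omega))$ whenever $y^0$ and $z_d$ are continuous and some continuous feasible state satisfies $e<y<g$ in $\bar Q_I$.*

*Proof.-* Let $\chi_0\in C_c^\infty(\Omega)$ satisfy $0\le\chi_0\le1$, with $\chi_0=1$ outside a thin neighbourhood of $\partial\Omega$. By (3.5), the function $\hat y=\chi_0(e+g)/2$ satisfies $e<\hat y<g$ in $\bar Q$. So (i) implies (ii), by Corollary 3.2 and Remark 3.3 with $u_g=a$ and $u_e=b$. Clearly (ii) implies (iii).

Suppose that (i) fails. Changing all signs if necessary, we may assume that $\varrho=f+a-\Lambda g$ is positive at some $(x_0,s)\in Q$. We construct data which contradict (iii).

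*Step 1: a local solution touching $g$.* Take any smooth solution $w$ of $\Lambda w=\varrho$ near $(x_0,s)$. Every polynomial in $x$ is the value at time $s$ of a caloric polynomial. We may thus prescribe the Taylor polynomial of order four of $w(\cdot,s)$ at $x_0$. With $X=x-x_0$, and $\varrho$ and its derivatives evaluated at $(x_0,s)$, we choose
$$-\frac{\varrho}{2n}|X|^2-\frac16\sum_i(\partial_i\varrho)X_i^3-\frac{1+\Delta\varrho+\varrho_t}{24}X_1^4 .$$
The equation gives $w_t=\Delta w+\varrho$ and $w_{tt}=\Delta^2w+\Delta\varrho+\varrho_t$. Hence, at $(x_0,s)$,
$$w=w_t=0,\qquad\nabla w=\nabla w_t=0,\qquad D_x^2w=-\frac\varrho n\,\mathrm{Id},\qquad w_{tt}=-1 .$$
So there are a ball $\omega\Subset\Omega$ centred at $x_0$ and $\tau_0,\gamma>0$ such that, on $\bar\omega\times[s-\tau_0,s+\tau_0]$,
$$D^2_{x,t}w\le-2\gamma\,\mathrm{Id},\qquad w\le-\gamma\big(|x-x_0|^2+|t-s|^2\big),\qquad g+w>e.\tag{3.6}$$
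By (3.5), after shrinking $\omega$ we can find $x_1\in\Omega\setminus\bar\omega$ with $a(x_1,s)<b(x_1,s)$.

*Step 2: a feasible state with a single contact point.* Choose $q_0\in C_c^\infty(\Omega)$ with $q_0\le\min_{\bar Q}a$ on $\omega$ and $a(x_1,s)<q_0(x_1)<b(x_1,s)$. Let $u_0$ be the pointwise projection of $q_0$ on $[a,b]$. Let $\omega'\Subset\omega$ be a concentric ball, and take $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar\omega'$. The function
$$Y=\chi(g+w)+(1-\chi)\hat y$$
satisfies $e<Y\le g$ for $|t-s|\le\tau_0$, with $Y=g$ only at $(x_0,s)$. For $x$ near $\bar\omega'$ we have $\Lambda Y=f+a=f+u_0$.

Let $I=\,]t_0,t_1[\,=\,]s-\tau,s+\tau[$, with $\tau$ small. With zero boundary values, solve
$$\Lambda d=f+u_0-\Lambda Y,\quad d(t_0)=0,\qquad\qquad\Lambda m=0,\quad m(t_0)=\chi .$$
The maximum principle gives $|d|\le C\tau$ and $0\le m\le1$. Extended by zero for $t<t_0$, the functions $d$ and $m-1$ are bounded and caloric for $x$ in a fixed neighbourhood of $\bar\omega'$. Interior estimates bound all their derivatives on $\bar\omega'\times\bar I$ uniformly in $\tau$, and these derivatives vanish at $t_0$. By Taylor's formula, $d$ and $m-1$ are $O(\tau^3)$ in $C^2(\bar\omega'\times\bar I)$. Put
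$$\theta=-\max_{\bar\omega'\times\bar I}\frac{w+d}{m},\qquad \tilde y=Y+d+\theta m .$$
Since $\max w=0$, we have $\theta=O(\tau^3)$. The function $\tilde y$ is the state for the control $u_0$ and the smooth initial value $y^0=Y(t_0)+\theta\chi$.

On $\bar\omega'\times\bar I$, the function $\tilde y-g=w+d+\theta m$ has maximum $0$. For small $\tau$, (3.6) shows that it is strictly concave, and at most $-\gamma\tau^2+O(\tau^3)$ on the boundary of this cylinder. It therefore vanishes at exactly one point $(\bar x,\bar t)$, which is interior. Since $|\tilde y-Y|\le C\tau$, we also have $\tilde y<g$ for $x\notin\omega'$, and $\tilde y>e$ everywhere. We fix such a $\tau$, small enough that $a<q_0<b$ on $O\times I$ for some neighbourhood $O$ of $x_1$ disjoint from $\omega$.

Take $t_2\in\,]\bar t,t_1[$ and a smooth function $\sigma(t)$ with $\sigma=1$ for $t\le t_2$ and $\sigma(t_1)=0$. Let $q=\sigma q_0$, let $u^*$ be the projection of $q$ on $[a,b]$, and let $y^*$ be the corresponding state starting from $y^0$. It differs from $\tilde y$ only for $t>t_2$, and by at most $(t_1-t_2)\max(b-a)$. For $t_2$ close to $t_1$ we thus have
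$$e<y^*\le g\ \text{ in }\bar Q_I,\qquad y^*=g\ \text{ exactly at }(\bar x,\bar t).\tag{3.7}$$

*Step 3: the target.* Let $G(x,t)$ be the Dirichlet heat kernel from $x$ to $\bar x$ in time $\bar t-t$, extended by $0$ for $t\ge\bar t$. It is integrable, positive in $\Omega\times\,]t_0,\bar t[$, and smooth in $\bar Q_I$ away from $(\bar x,\bar t)$. If $\varphi$ has zero initial and boundary values and $\Lambda\varphi\in L^\infty(Q_I)$, then $\varphi$ is continuous in $\bar Q_I$ and
$$\varphi(\bar x,\bar t)=\int_{Q_I}G\,\Lambda\varphi.\tag{3.8}$$
Take $0\le\zeta\in C_c^\infty(\omega\times\,]t_0,t_2[)$, equal to $1$ near $(\bar x,\bar t)$, and define
$$p^*=-Nq-(1-\zeta)G,\qquad z_d=y^*+p^*_t+\Delta p^* .$$
The function $p^*$ is smooth and vanishes on $\partial\Omega\times I$ and at $t_1$. So $z_d$ is continuous, and $p^*$ is the adjoint state (2.7) of $y^*$.

For a feasible pair $[y,u]$, the derivative of the cost at $[y^*,u^*]$ in the direction $[y-y^*,u-u^*]$ is, by (3.8),
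$$\int_{Q_I}(Nu^*+p^*)(u-u^*)=N\int_{Q_I}(u^*-q)(u-u^*)+\int_{Q_I}\zeta G\,(u-u^*)+(y^*-y)(\bar x,\bar t).$$
The first term is nonnegative because $u^*$ is the projection of $q$. The second is nonnegative because $u^*=a$ on the support of $\zeta$, and the third by (3.7). Hence $[y^*,u^*]$ is optimal.

The control $u^*+\varepsilon(a-u^*)$ has the state $y^*+\varepsilon\varphi$, where $\varphi\le0$. Since $u^*>a$ on $O\times\,]t_0,\bar t[$, (3.8) gives $\varphi(\bar x,\bar t)<0$. For small $\varepsilon>0$, this state lies strictly between $e$ and $g$. The data are thus as required in (iii).

*Step 4: the multiplier.* Suppose that $r^*\in L^2(I;H_0^1(\Omega))$ satisfies (2.8). Let $\varphi$ be as in (3.8), with $\varphi(\bar x,\bar t)<0$. By (3.7), $[y^*+\varepsilon\varphi,u^*]\in D$ for small $\varepsilon>0$. Hence, for $\psi\in L^\infty(Q_I)$,
$$\int_{Q_I}G\psi<0\ \Longrightarrow\ \int_{Q_I}(p^*+r^*)\psi\ge0 .$$
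A linear form which is nonnegative on an open half-space vanishes on the bounding hyperplane. So $p^*+r^*=-\mu G$ for a constant $\mu$.

On $O\times\,]t_0,\bar t[$ the control bounds are inactive, so (2.8) with $y=y^*$ gives $r^*=Nu^*=Nq$. As $\zeta=0$ and $G>0$ there, we get $\mu=1$. Thus
$$r^*=Nq-\zeta G .$$
Near its pole, $G$ differs from the Gaussian kernel by a smooth function. Therefore $\|\nabla r^*(t)\|^2_{L^2(\Omega)}$ is of exact order $(\bar t-t)^{-1-n/2}$ as $t\uparrow\bar t$. This is not integrable, which is a contradiction. $\square$

**Remark 3.4** In [3, §3.1], a multiplier for $(PP)$ is found in the dual of $L^\infty(Q)$, under a strengthened feasibility condition. Within the class (3.5), Theorem 3.1 shows that multipliers in $L^2(H_0^1(\Omega))$ are governed by the pointwise inequalities (i). A Slater point is not needed when they hold, and is not sufficient when they fail.

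### 3.3 A Third Example: A Mixed Constraint.

We end with a case where $D_0$ couples the state and the control. We keep the equation and the cost of $(PP)$ on $]0,T[$, with $0\le y^0\in L^2(\Omega)$ and with $f\in L^2(Q)$ of arbitrary sign. The bounds are replaced by the bottleneck constraint
$$0\le y\le u\quad\text{a.e. in }Q.\tag{3.9}$$
For $f\ge0$, this is the constraint $|y|\le u$ of [3, §3.2]. We write $f^-=\max(-f,0)$.

**Corollary 3.3** *Suppose that $Nf^-\le h$ for some $h\in\mathcal X$, as is the case if $N=0$ or $f\ge0$. Then, in any dimension, every optimal pair has a multiplier in $L^2(H_0^1(\Omega))\cap L^\infty(L^2(\Omega))$.*

*Proof.-* We put $y\ge0$ in $\mathcal K$ and $y\le u$ in $D_0$. Let $Z(t)$ be the nonnegative cone of $L^2(\Omega)$ and $F=f^-$. Condition $(\mathcal V)$ and the cost inequality in $(\mathcal C)$ follow as in Corollary 3.2, with $e=0$, $u_e=f^-$, $c=0$ and no upper bound. Here $\eta\le0$, so $v\ge u$ and the correction preserves $D_0$.

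To check $(\mathcal R^+)$, let $z\in\mathcal X_0$ with $\|z\|_E\le1$. We solve the Lipschitz semilinear equation
$$\Lambda y=f+\max(y-z,f^-),\qquad y(0)=y^0 .$$
Its right side is nonnegative, so $y\in\mathcal K$. With $u=\max(y-z,f^-)$, we have $[y-z,u]\in D_0$ and $\mathcal T(y,u)=0$. Since $|u|\le|y|+|z|+|f|$, Gronwall's lemma bounds the pairs $[y-z,u]$ in $C([0,T];H)\times L^2(Q)$, independently of $z$. Theorem 2.1 now applies. $\square$
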